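# Polynomial-Time Posterior Sampling for Sparse Latent Position Models at Large Constant Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Smith recently used block moments to speed up MCMC for latent position models (LPMs). They bound the cost of one sweep of a chain, and their error bound requires a dense graph. We study sparse graphs, with edge probabilities $d f(x,y)/n$, and bound the cost of the entire computation. Take any positive analytic link $f$ on a compact subset of Euclidean space, any prior on that set, and any fixed $d$ above a model-dependent constant. We give a polynomial-time algorithm whose output is within total variation distance $O((\log n)^{-1/4})$ of the joint posterior of all $n$ positions, on average over a graph drawn from the model. We assume no warm start, mixing bound or identifiability, and the posterior may have continuous symmetries. Unknown link parameters are allowed under a uniformity condition, which we verify for the Gaussian link. The exponent in the running time is large and depends on the model and on $d$. The main idea is to use block moments to remove the errors that belief propagation cannot contract.

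## 1. Introduction

Latent position models [HRH02] explain a network by giving each vertex an unobserved position. Bayesian inference then requires samples from the joint posterior of these positions. Large networks usually have small degrees, so we consider the following scaling.

**Definition 1.1.** Fix a space $\Omega$ with prior $\pi$, symmetric links $f_\theta:\Omega^2\to(0,1]$ with prior $\pi_\Theta$ on $\theta$, and a constant $d$. The *sparse LPM* draws $\theta\sim\pi_\Theta$ and $\tau_1,\dots,\tau_n\sim\pi$ independently. It then forms a graph $G$ on $[n]$ by including each edge $\{i,j\}$ independently with probability
$$\frac dn f_\theta(\tau_i,\tau_j).$$
We write $\pi_G$ for the posterior of $(\theta,\tau)$ given $G$.

A standard example is the Gaussian link
$$f_\theta(x,y)=\beta_0+\beta_1\exp\left(-\frac{\|x-y\|^2}{2\sigma^2}\right).\tag{1.1}$$

Work on fast algorithms for LPMs has concentrated on making each MCMC step cheap. This leaves open whether the posterior can be sampled in polynomial time at all. At bounded degree the usual asymptotic tools do not apply. Each vertex carries a bounded amount of information, so its position cannot be estimated consistently and its posterior does not become Gaussian.

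We show that, for every positive analytic link on a compact latent space and all sufficiently large fixed $d$, the posterior of a typical graph from the model can be sampled in polynomial time with vanishing total variation error. The same algorithm estimates the marginal likelihood to within a factor $1+o(1)$ with high probability. The precise statements are Theorems 5.6 and 5.8 and Corollary 5.7.

### 1.1. Asymptotics and Comparison to [LS26]

Li and Smith [LS26] partition the vertices into blocks of latent diameter $b$ and expand the likelihood to order $\kappa$ in block moments. A sweep of their main chain costs $O(\kappa^4|E|+\kappa^8nb^{-2})$. They bound the error of its stationary distribution, but not its mixing time.

Their error bound has two hypotheses that fail under Definition 1.1. The first is that edge probabilities stay bounded away from zero, which makes $|E|$ of order $n^2$. The second is that every block has small diameter with high posterior probability. In a sparse LPM a positive fraction of the vertices are isolated. Given everything else, an isolated vertex has a law within a factor $e^{2d}$ of the prior, so it cannot be confined to a small block.

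We need a partition that is good only on average, and we construct it from the graph. We also allow any dimension, any prior, and links that are not functions of distance. We place no restriction on the modes of the posterior, a difficulty raised in [LS26, Section 8.2]. For example, if the prior and link are rotation invariant, then so is $\pi_G$, and our guarantee holds without aligning the samples.

Our result has three limitations. The graph must come from the model. The degree parameter is fixed, so the dense setting of [LS26] is not covered. Finally, the algorithm is far too slow for practical use, and we report no experiments.

### 1.2. Related Work

Other fast MCMC methods for LPMs include [RMF18, SJS20]. Guarantees for a complete sampling computation are known in several neighbouring problems:

- Zhuo and Gao [ZG18] treat block models in which the labels can be recovered exactly.
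- Montanari and Wu [MW23] give Wasserstein guarantees for dense spiked models.
- Bandeira, El Alaoui and Rödder [BER26] treat binary spins in a strong external field.
- Galanis and Zhang [GZ26] sample colourings of sparse random graphs in the non-reconstruction regime.

We know of no earlier polynomial-time total variation guarantee for an LPM with a continuous latent space at large constant degree.

Several of our ingredients are standard. Sampling one vertex at a time from belief propagation (BP) marginals is known as BP-guided decimation [MRS07]. Recursion over vertex-deleted graphs is used by Weitz [Wei06], and Mossel, Neeman and Sly [MNS16] refine a rough partition by BP. We also use the pinning lemma [Mon08, CKPZ18], multilevel Monte Carlo [Gil08] in its recursive form [EHJK21], and a truncation argument for importance sampling as in [CD18].

The main new step is a correction of BP by block moments. It makes the recursion contract all the way to the small error that total variation sampling requires. Two further arguments turn a bound in expectation into a fixed polynomial running time (Section C.4) and remove all identifiability conditions (Appendix B).

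### 1.3. Guide to Paper

Section 2 fixes notation. Section 3 defines the moments and the corrected recursion, and Section 4 assembles the sampler. Section 5 states the guarantees and proves the running time bound. Section 6 lists open questions. The remaining proofs are in the appendices.

## 2. Notation

### 2.1. Constants and Measures

An integer $B\ge2$ measures the regularity of the model (Definition 5.1). Constants $C$ depend only on $B$, and constants $C_d$ only on $B$ and $d$. Both may change from line to line. We always take $d$ large in terms of $B$, and $n$ large in terms of both. Set
$$b=d^{-1/(3B+7)},\qquad D=\lceil (B/b^3)^B\rceil,\qquad K=\lceil D/b^3\rceil,\qquad T=\lceil\log n\rceil .$$
Then
$$D\le db^6,\qquad K\le db,\qquad 1/d\le b^4.\tag{2.1}$$

Except when discussing the full algorithm or the assumptions, we take $\theta$ to be known and $\Omega$ to be finite, with $\pi>0$. No constant depends on $|\Omega|$.

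For a signed measure $m$, write $m(g)=\int g\,dm$ and $f(y,m)=\int f(y,x)\,m(dx)$. Define the pseudometric
$$\rho(x,y)=\|f(x,\cdot)-f(y,\cdot)\|_{L^2(\pi)}\le1 .$$
Lipschitz constants $\operatorname{Lip}$ and the Wasserstein-1 distance $\mathcal W$ are taken with respect to $\rho$. We write $\operatorname{osc}g=\max g-\min g$, and $\operatorname{avg}$ for an average over a finite set.

### 2.2. Graph and Posterior Notation

For $V\subset[n]$, the induced subgraph is $G[V]$. For $S\subset V$ and $i\in V$, let $m_{V,i}$ be the conditional law of $\tau_i$ given $G[V]$ and $\tau_S$. We call the vertices of $S$ *pinned*, and we suppress $S$ from the notation.

## 3. Main Moment Calculations

Fix a nonempty pinned set $S$ and its positions. We define approximations $m^t_{V,i}$ to $m_{V,i}$, called *messages*, for levels $t=0,1,\dots,T$. If $i\in S$, the message is the point mass at $\tau_i$. Otherwise $m^0_{V,i}=\pi$. For the rest of this section let $i\notin S$ and $t\ge1$. Put $U=V\setminus\{i\}$, and let $N$ be the set of neighbours of $i$ in $U$.

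Ordinary BP would use the measure proportional to
$$\pi(y)\,e^{-df(y,\pi)}\prod_{l\in N}f(y,m^{t-1}_{U,l}).$$
Heuristically, each input has influence about $1/d$ on the output. Unrelated errors in the inputs therefore shrink by about $d^{-1/2}$, while an error shared by many inputs need not shrink at all. In a rotation invariant model, for instance, rotating all the inputs just rotates the output. We will estimate the shared error and subtract it.

### 3.1. Main Moments

Let $I_1,\dots,I_K$ be the partition of $U$ given by Algorithm 1 below, and let $a(l)$ be the index of the block containing $l$. Let $\zeta_s$ be the empirical distribution of the pinned positions in $I_s$, with $\zeta_s=\pi$ if there are none. For $l\in U$ and a probability measure $m$, define
$$\varphi_l(m)=\iint\rho(x,y)\,m(dx)\,\zeta_{a(l)}(dy),\qquad F_l(m)=\left(\Big(\frac{|U|}{|I_s|}\mathbf 1_{\{l\in I_s\}}\,m\Big)_{s\le K},\ \varphi_l(m)\right).$$
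The vector $\operatorname{avg}_{l\in U}F_l(m^{t-1}_{U,l})$ lists the average message in each block, followed by the average distance of the messages from their blocks.

### 3.2. Efficient Calculation of the Moments

Computing this average exactly at every level would take time $n^{\Theta(T)}$. We use instead the unbiased multilevel estimate
$$(\bar m_1,\dots,\bar m_K,\hat u)=\operatorname*{avg}_{l\in U}F_l(m^0_{U,l})+\sum_{r=1}^{t-1}\ \operatorname*{avg}_{l\in\mathcal L(U,t,r)}\Big[F_l(m^r_{U,l})-F_l(m^{r-1}_{U,l})\Big].\tag{3.1}$$
Here $\mathcal L(U,t,r)$ is a list of $M^{t-r}$ independent uniform elements of $U$, and different lists are independent. The integer $M=M(B,d)\ge2$ is chosen in Section C.3.

### 3.3. Update Rules

If $\hat u\le3b$, use the *corrected update*
$$m^t_{V,i}(y)\propto\pi(y)\,e^{-df(y,\pi)}\prod_{l\in N}f(y,m^{t-1}_{U,l})\exp\left(-\frac{f(y,\bar m_{a(l)}-\zeta_{a(l)})}{f(y,\zeta_{a(l)})}\right).\tag{3.2}$$
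The pinned vertices will be a uniform sample, so $\bar m_s-\zeta_s$ estimates the average error in block $s$.

If $\hat u>3b$, the messages are too far from their blocks for a linear correction to work. In this case use the *reset*
$$m^t_{V,i}(y)\propto\pi(y)\,e^{-df(y,\pi)}\prod_{l\in N}f(y,\zeta_{a(l)}).\tag{3.3}$$

## 4. Algorithms

We charge unit cost for real arithmetic, elementary functions, uniform random numbers, draws from the priors and evaluations of $f_\theta$. The algorithms know $B$ and $d$.

### 4.1. Preprocessing Algorithm

**Algorithm 1 (Partition of $U$).**

1. Delete all edges of $G[U]$ at vertices whose degree in $G[U]$ exceeds $2d$. Let $A'$ be the resulting adjacency matrix.
2. By an approximate singular value decomposition, find $\hat A$ of rank at most $D$ that minimizes $\|A'-\hat A\|_F^2$ up to an additive error of $1$.
3. By exhaustive search, choose $D$ rows of $\hat A$ as centres so as to minimize the average distance from a row to its nearest centre. Cluster the vertices by nearest centre.
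4. List the vertices cluster by cluster. Cut the list into $K$ consecutive blocks whose sizes differ by at most one.

### 4.2. Proposal Algorithm

A *seed* $\xi$ consists of a uniform ordering $i_1,\dots,i_n$ of the vertices, a uniform integer $v\in\{n-T+1,\dots,n\}$, and all the lists $\mathcal L$. Each list is generated when first needed and then stored. Put $k_*=n-3T$.

**Algorithm 2 (Proposal with seed $\xi$).**

1. Set $V=\{i_1,\dots,i_v\}$ and draw $\tau_{i_1}\sim\pi$.
2. For $k=1,\dots,k_*$, pin $S=\{i_1,\dots,i_k\}$ and draw $\tau_{i_{k+1}}\sim m^T_{V,i_{k+1}}$.
3. Draw the remaining positions independently from $\pi$.

Call the output law $q_{\theta,\xi}$. We can evaluate it at any $\tau$ by multiplying the successive conditional probabilities.

### 4.3. Full Sampling Algorithm

Here $\Omega$ is general and $\theta$ is unknown. The subroutines are run with $2B$ in place of $B$.

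**Algorithm 3.**

1. Draw $n_0=n^{2B+5}$ points from $\pi$. In the remaining steps, replace $\pi$ by their empirical distribution.
2. Draw independent seeds $\xi_1,\dots,\xi_n$, and put $q_\theta=\operatorname{avg}_jq_{\theta,\xi_j}$.
3. Draw $n_1$ independent pairs $\theta\sim\pi_\Theta$, $\tau\sim q_\theta$. Give each pair the weight $\mathbb P(\tau,G\mid\theta)/q_\theta(\tau)$.
4. Return one pair, chosen with probability proportional to its weight. Also return the average weight $\hat Z$.

The number $n_1=n^{C_d}$ is chosen in Section C.5. We write $\hat\pi_G$ for the law of the returned pair given $G$.

## 5. Theoretical Guarantees

### 5.1. Assumptions About the Latent Position Model

**Definition 5.1.** The pair $(f,\pi)$ is *$B$-regular* if there are a separable real Hilbert space $H$, a measurable map $\Phi:\Omega\to H$ and a self-adjoint operator $\Lambda$ with the following properties.

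- **(R1)** $|\Phi|\le1$, $\|\Lambda\|\le B$, and $f(x,y)=\langle\Phi(x),\Lambda\Phi(y)\rangle\in[1/B,1]$.
- **(R2)** For each $r\in(0,1]$, the space $\Omega$ has a measurable partition into at most $(B/r)^B$ cells whose images under $\Phi$ have diameter at most $r$.
- **(R3)** $|\Phi(x)-\Phi(y)|\le B\rho(x,y)$ for all $x,y$.

The map $\Phi$ need not be injective, and the algorithms never use it. For $z\in H$ we write $f(y,z)=\langle\Phi(y),\Lambda z\rangle$. Thus $f(y,m)=f(y,m(\Phi))$.

**Assumption 5.2.** The parameter space satisfies $\Theta\subset[-B,B]^B$. Every pair $(f_\theta,\pi)$ is $B$-regular, and $\|f_\theta-f_{\theta'}\|_\infty\le B|\theta-\theta'|$.

**Proposition 5.3.** Assumption 5.2 holds for some $B$ in each of the following cases.

1. The set $\Omega$ is a compact subset of a Euclidean space, and $\pi$ is any Borel probability measure on it. There is a single symmetric link $f:\Omega^2\to(0,1]$, which is real analytic on a neighbourhood of $\Omega^2$. (A $\pi$-null set may have to be discarded.)
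2. The prior $\pi$ has a density on $\Omega=[0,1]^2$. The link is (1.1), and $(\beta_0,\beta_1,\sigma)$ ranges over a compact set on which all three are positive and $\beta_0+\beta_1\le1$.

The proof is in Appendix B.

### 5.2. Main Error Bounds

We give three estimates: one for a single update, one for the proposal, and one for the full sampler.

Measure the error of a message by
$$e^t_{V,i}=\mathcal W(m^t_{V,i},m_{V,i}),\qquad \omega^t_{V,i}=\operatorname{osc}\log\frac{m_{V,i}}{m^t_{V,i}},\qquad X^t_{V,i}=(e^t_{V,i})^2+\eta\,(\omega^t_{V,i})^2 .$$
Here $\eta=\eta(B,d)\in(0,1]$, and by convention $\omega^t_{V,i}=0$ if $i\in S$ or $t=0$. The sampling error of the pinned set is
$$\Delta_{U,S}=\max_{s\le K}\Big|\zeta_s(\Phi)-\operatorname*{avg}_{l\in I_s}\Phi(\tau_l)\Big| .$$
To control tails as well as means, we use the functions
$$\Psi_\lambda(x)=\frac{x^2}{x+\lambda}\quad(\lambda>0),\qquad\Psi_0(x)=x .$$

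**Proposition 5.4 (Contraction).** Let $\Omega$ be finite, let $(f,\pi)$ be $B$-regular, and let $d\ge d_0(B)$. The constants $\eta$ and $M$ can be chosen so that the following holds. Let $\emptyset\ne S\subset U$, $|U|\ge n-2T$, $i\notin U$, $V=U\cup\{i\}$ and $\mathcal F=\sigma(G[U],\tau_S)$. For $1\le t\le T$ and $\Psi=\Psi_\lambda$ with $0\le\lambda\le b^2$,
$$\mathbb E[\Psi(X^t_{V,i})\mid\mathcal F]\le\sum_{r=0}^{t-1}16^{r-t}\,\mathbb E\Big[\operatorname*{avg}_{l\in U}\Psi(X^r_{U,l})\Bigm|\mathcal F\Big]+C_d\,\mathbb E[\Psi(\Delta_{U,S}^2)\mid\mathcal F]+\varepsilon_{U,S}.$$
The variables $\varepsilon_{U,S}\ge0$ do not depend on $i$, $t$ or $\lambda$. If $S_k$ is a uniform $k$-subset of $U$, then $\sum_{k=1}^{|U|}\mathbb E\,\varepsilon_{U,S_k}\le C_d$.

**Proposition 5.5 (The proposal covers the posterior).** Let $\Omega$ be finite, let $(f,\pi)$ be $B$-regular, and let $d\ge d_0(B)$. Let $q$ be the average of the proposals for $n$ independent seeds. If $(\tau,G)$ is drawn from the model, then
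$$\mathbb P\big[\pi_G(\tau)>n^{C_d}q(\tau)\big]\le C_d(\log n)^{-1/4}.$$

**Theorem 5.6.** For each $B$ there is $d_0(B)$ with the following property. Suppose that Assumption 5.2 holds, that $d\ge d_0(B)$ is fixed, and that $G$ is drawn from the sparse LPM. Then Algorithm 3 satisfies
$$\mathbb E\,\|\hat\pi_G-\pi_G\|_{TV}\le\frac{C_d}{(\log n)^{1/4}},\qquad \mathbb E\min\Big\{1,\Big|\frac{\hat Z}{\mathbb P(G)}-1\Big|\Big\}\le\frac{C_d}{(\log n)^{1/4}} ,$$
where $\mathbb P(G)$ is the marginal likelihood of the observed graph.

These three results are proved in Appendix C. Proposition 5.3 and Markov's inequality give the following consequence.

**Corollary 5.7.** Take either model in Proposition 5.3 and any sufficiently large fixed $d$. With probability $1-o(1)$ over the graph, $\|\hat\pi_G-\pi_G\|_{TV}\le(\log n)^{-1/5}$.

### 5.3. Guarantees on Running Times

**Theorem 5.8.** In the setting of Theorem 5.6, Algorithm 3 has expected running time at most $n^{C_d}$. If it is stopped after $n$ times this many steps, it runs in polynomial time on every input and still satisfies Theorem 5.6.

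*Proof.* Apart from its recursive calls, a message costs at most $n^{C_d}$ operations, including Algorithm 1. To bound the number of calls, continue the recursion even at pinned vertices. The resulting call tree depends only on the graph and the lists.

Let $c_t$ be the largest expected size of this tree over fixed roots $(V,i)$ at level $t$. The subtrees depend only on $G[U]$ and on lists attached to proper subsets of $U$. Given these, each edge $\{i,l\}$ is present with probability at most $d/n$, and the lists $\mathcal L(U,t,r)$ are uniform. Hence $c_0=1$ and
$$c_t\le1+d\,c_{t-1}+\sum_{r=1}^{t-1}M^{t-r}(c_r+c_{r-1}).$$
Induction gives $c_t\le(8M+2d+2)^t$, so $c_T\le n^{C_d}$. Algorithm 3 needs polynomially many messages of level $T$, at roots determined by the seeds. By Markov's inequality, the time limit is reached with probability at most $1/n$. ∎

## 6. Conclusions

Block moments were introduced in [LS26] to compress the likelihood. We have shown that they also stabilize message passing. This gives polynomial-time posterior sampling for well-specified LPMs with positive analytic links on compact spaces, at large constant degree.

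### 6.1. Faster Algorithms

It remains open whether the running time can be made nearly linear, or the error polynomially small. Our constants grow quickly with $d$, so growing degrees would need a finer analysis.

### 6.2. Other Models

Some restriction on $d$ is probably necessary. Block models are LPMs with finite $\Omega$, and some of them are conjectured to have a range of degrees in which the posterior is informative but no efficient algorithm finds the groups [DKMZ11]. Our results also leave open unbounded latent spaces, links that vanish, and the original distance link of [HRH02], which is not smooth on the diagonal.

## Appendix A. Node Partition Construction

Assume that $(f,\pi)$ is $B$-regular, and let $\Sigma=\int\Phi\otimes\Phi\,d\pi$. For vectors $z_l\in H$, put $\Sigma'=\operatorname{avg}_lz_l\otimes z_l$. Conditions (R1) and (R3) give
$$\Big|\operatorname*{avg}_l\big(f(x,z_l)-f(y,z_l)\big)^2-\rho(x,y)^2\Big|\le B^4\,\|\Sigma'-\Sigma\|\,\rho(x,y)^2 .\tag{A.1}$$
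If the $z_l$ are the images under $\Phi$ of $j$ independent draws from $\pi$, then passing to the Hilbert–Schmidt norm gives
$$\mathbb E\|\Sigma'-\Sigma\|^2\le1/j.\tag{A.2}$$

**Lemma A.1.** Fix $U$ with $|U|\ge n/2$. With probability at least $1-C_d/n$, Algorithm 1 returns a partition with
$$\operatorname*{avg}_{l\in U}\ \operatorname*{avg}_{j\in I_{a(l)}}\rho(\tau_l,\tau_j)\le b^2/2 .\tag{A.3}$$

*Proof.* We use the following case of [LLV17, Theorem 2.1]. Let a graph on $u$ vertices have independent edges, adjacency matrix $A$, and $d_*=u\max p_{ij}$. With probability at least $1-1/u$, if the edges at any set of at most $10u/d_*$ vertices are deleted, leaving maximum degree $d'$, then the new adjacency matrix is within $C(\sqrt{d_*}+\sqrt{d'})$ of $\mathbb EA$ in operator norm.

Condition on $\tau$, and put $P=\frac dn(f(\tau_l,\tau_j))_{l,j\in U}$. By Chebyshev's inequality, each degree exceeds $2d$ with probability at most $1/d$. Two such events share only one edge, so their covariance is at most $d/n$. Hence at most $10|U|/d$ vertices are trimmed, except with probability $C_d/n$. Since $d_*\le d$, we obtain $\|A'-P\|\le C\sqrt d$ with probability $1-C_d/n$.

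Apply (R2) with $r=b^3$, and replace each position by a representative of its cell. This gives a matrix $P_0$ of rank at most $D$ with $\|P_0-P\|_F\le Cb^3d$. Near-optimality of $\hat A$ implies
$$\|\hat A-P\|_F^2\le\|P_0-P\|_F^2+2\sqrt{2D}\,\|A'-P\|\,\|\hat A-P_0\|_F+1 .$$
Therefore $\|\hat A-P\|_F\le C(b^3d+\sqrt{Dd})\le Cb^3d$, by (2.1).

Let $y_l$ and $p_l$ be the rows of $\hat A$ and $P$, multiplied by $n/(d\sqrt{|U|})$. Then $\operatorname{avg}_l|y_l-p_l|\le Cb^3$. In each occupied cell choose a vertex $j$ minimizing $|y_j-p_j|$. Every $l$ in that cell satisfies $|y_l-y_j|\le2|y_l-p_l|+Bb^3$. So the optimal centres have average cost at most $Cb^3$, and the $p_l$ are also within average distance $Cb^3$ of their assigned centres.

By (A.1) and (A.2), we have $\rho(\tau_l,\tau_j)\le2|p_l-p_j|$ for all $l,j$, except with probability $C/n$. The blocks that lie inside one cluster then contribute at most $Cb^3$ to (A.3). There are at most $D$ other blocks, and they hold a fraction at most $2D/K\le2b^3$ of the vertices. Finally, $Cb^3\le b^2/2$ for large $d$. ∎

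## Appendix B. Regularity of Analytic Links

*Proof of Proposition 5.3, case 1.* By compactness there is $r_0>0$ such that the Taylor coefficients of $f$ of total order $j$ are $O((4r_0)^{-j})$, uniformly over $\Omega^2$. Split $\Omega$ into finitely many Borel pieces $\Omega_p\subset\{\|x-x_p\|_\infty\le r_0\}$, with $x_p\in\Omega$. After discarding a null set, each $\Omega_p$ lies in the support of $\pi|_{\Omega_p}$.

Take one copy of $\ell^2$ for each piece. For $x\in\Omega_p$, let $\Phi_0(x)$ be the list of all monomials in $(x-x_p)/(2r_0)$, placed in the $p$th copy. This map is bounded, and it is Lipschitz on each piece. The rescaled Taylor coefficients are square summable. They therefore define a bounded operator $\Lambda_0$ with $f(x,y)=\langle\Phi_0(x),\Lambda_0\Phi_0(y)\rangle$. Since $f$ is symmetric, we may take $\Lambda_0$ to be self-adjoint.

Compress $\Lambda_0$ to the closed span of $\Phi_0(\Omega)$. Within that span, let $H$ be the orthogonal complement of the kernel of the compression. Let $\Lambda$ be the resulting injective operator on $H$, and let $\Phi$ be the projection of $\Phi_0$ onto $H$. After rescaling, (R1) and (R2) hold for large $B$.

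It remains to prove (R3). Define a continuous seminorm on $H$ by
$$[z]^2=\int\langle\Lambda z,\Phi(y)\rangle^2\,\pi(dy),$$
so that $\rho(x,y)=[\Phi(x)-\Phi(y)]$. If $[z]=0$, then continuity on each piece shows that $\Lambda z$ is orthogonal to all of $\Phi(\Omega)$. Hence $z=0$.

Suppose that (R3) fails for every $B$. Then there are points $y_k,y_k'$ for which the unit vectors
$$u_k=\frac{\Phi(y_k)-\Phi(y'_k)}{|\Phi(y_k)-\Phi(y'_k)|}$$
satisfy $[u_k]\to0$. The seminorm is weakly lower semicontinuous, so $u_k\to0$ weakly. Pass to a subsequence along which $y_k$ and $y_k'$ stay in fixed pieces and converge.

Using the power series for those two pieces, each function $g_z(y,y')=\langle z,\Phi(y)-\Phi(y')\rangle$ defines an analytic germ at the limit point. The ring of convergent power series is Noetherian. So finitely many of these germs, say $g_{z_1},\dots,g_{z_j}$, generate the ideal generated by all of them. Put
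$$s_k=\frac1k+\sum_{p\le j}|\langle z_p,u_k\rangle| ,$$
which tends to zero. For every $z\in H$, the germ $g_z$ is a combination of the generators with analytic coefficients. Thus $\langle z,u_k\rangle/s_k$ is bounded in $k$. The uniform boundedness principle now says that $|u_k|/s_k=1/s_k$ is bounded, a contradiction.

*Case 2.* The links are entire, with bounds that are uniform in $\theta$, and they are Lipschitz in $\theta$. We can therefore use a single piece and take $\Phi$ to be a multiple of $\Phi_0$. It suffices to show that $\rho(x,y)\ge c\|x-y\|$ for some $c>0$, uniformly in $\theta$.

If this fails, compactness gives a parameter $\theta$ for which one of two things happens. Either $f_\theta(x,\cdot)=f_\theta(y,\cdot)$ $\pi$-almost everywhere for some $x\ne y$, or a directional derivative of $f_\theta(x,\cdot)$ in $x$ vanishes $\pi$-almost everywhere. For the link (1.1), each of these equations holds only on a line. Lines are $\pi$-null, so neither is possible. ∎

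## Appendix C. Proofs of Error Guarantees

In Sections C.1–C.4, the space $\Omega$ is finite and $(f,\pi)$ is $B$-regular.

### C.1. Preliminary Results

The function $\Psi=\Psi_\lambda$ is convex and increasing on $[0,\infty)$, with $\Psi(0)=0$. We use the following elementary bounds without comment:
$$\Psi(cx)\le\max(c,c^2)\Psi(x),\qquad\Psi(x+y)\le2\Psi(x)+2\Psi(y),$$
$$x\le\lambda+\Psi(x),\qquad \tfrac12\min(x,x^2/\lambda)\le\Psi(x)\le\min(x,x^2/\lambda).$$

**Lemma C.1.** For independent bounded random vectors $Y_j$ in a Hilbert space,
$$\mathbb E\Psi\Big(\Big|\sum_j(Y_j-\mathbb EY_j)\Big|^2\Big)\le C\,\Psi\Big(\sum_j\mathbb E|Y_j|^2\Big)+C\sum_j\mathbb E\Psi(|Y_j|^2).$$

*Proof.* Put $s=\sum\mathbb E|Y_j|^2$. If $s\ge\lambda$, the left side is at most $s\le2\Psi(s)$. Otherwise write $Y_j'=Y_j\mathbf 1\{|Y_j|^2\le\lambda\}$ and $Y_j''=Y_j-Y_j'$. Use the fourth moment for the centred sum of the $Y_j'$, and the second moment for that of the $Y_j''$. This bounds the left side by
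$$\frac C\lambda\Big(s^2+\sum\mathbb E|Y_j'|^4\Big)+C\sum\mathbb E|Y_j''|^2,$$
which is at most the right side. ∎

**Lemma C.2.** Let $\nu$ be a probability measure on $\Omega$, let $x\in\Omega$, and put
$$\kappa=1+\log\int e^{d\rho(x,y)^2/32}\,\nu(dy).\tag{C.1}$$
For any Lipschitz $h$, the probability measure $\nu_h\propto e^h\nu$ satisfies $\mathcal W(\nu_h,\nu)\le64\,\kappa\operatorname{Lip}(h)/d$.

*Proof.* The weighted Pinsker inequality of [BV05] gives, for every $\alpha>0$ and every probability measure $\nu'$,
$$\mathcal W(\nu',\nu)^2\le\frac2\alpha\Big(1+\log\int e^{\alpha\rho(x,y)^2}\nu(dy)\Big)\mathrm{KL}(\nu'\|\nu).$$
Take $\alpha=d/32$, and note that
$$\mathrm{KL}(\nu_h\|\nu)+\mathrm{KL}(\nu\|\nu_h)=\nu_h(h)-\nu(h)\le\operatorname{Lip}(h)\,\mathcal W(\nu_h,\nu).\qquad∎$$

**Lemma C.3.** Fix a block $I_s$ of $U$ and vectors $(z_l)_{l\in I_s}$ of norm at most one. Let $S$ be a uniform $k$-subset of $U$. Then
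$$\mathbb E\Big|\operatorname*{avg}_{l\in S\cap I_s}z_l-\operatorname*{avg}_{l\in I_s}z_l\Big|^4\le \frac{C_d}{k^2},$$
where an empty average is any vector of norm at most one. In particular, $\mathbb E[\Delta_{U,S}^4\mid G,\tau]\le C_d/k^2$.

*Proof.* The expectation of a convex function of a sample sum is no larger without replacement than with replacement ([Hoe63, Theorem 4], whose proof also applies to vectors). Since $|I_s|\ge|U|/(2K)$, it follows that $|S\cap I_s|\ge k/(4K)$ except with probability $C_d/k^2$. Given $|S\cap I_s|=j\ge1$, the intersection is a uniform $j$-subset of $I_s$, and the fourth moment is at most $C/j^2$. The last assertion holds because the partition does not depend on $S$. ∎

### C.2. Adding One Vertex

Use the notation of Proposition 5.4, and abbreviate $m_l=m_{U,l}$ and $\mu_l=m_l(\Phi)$. Unmarked averages are over $l\in U$. For $J\subset U$ and $y\in\Omega$, define
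$$\begin{aligned}
P(J\mid y)&=\mathbb P(N=J\mid\mathcal F,\tau_i=y),\\
Q(J\mid y)&=\prod_{l\in J}\tfrac dnf(y,m_l)\prod_{l\in U\setminus J}\big(1-\tfrac dnf(y,m_l)\big),\\
R(J\mid y)&=e^{-df(y,\pi)}\prod_{l\in J}\tfrac dnf(y,m_l).
\end{aligned}$$
These are the true likelihood of the new edges, its product approximation, and the BP weight. Since $\tau_i$ is independent of $\mathcal F$, we have $m_{V,i}(y)\propto\pi(y)P(N\mid y)$. Put
$$\gamma(J)=\max_y\Big|\log\frac{P(J\mid y)}{R(J\mid y)}\Big|+\max_y\Big|\log\frac{Q(J\mid y)}{R(J\mid y)}\Big| .$$
We write $\mathbb E_k$ and $\mathbb P_k$ when $S$ is an independent uniform $k$-subset of $U$. The next lemma is a version of the pinning argument.

**Lemma C.4.** $\sum_{k=1}^{|U|}\mathbb E_k\,\gamma(N)^2\le C_d$.

*Proof.* Let $J=\{l_1,\dots,l_j\}$. After division by $(d/n)^j$, each of $P,Q,R$ lies in $[e^{-2d}B^{-j},1]$. Also, $P$ is the conditional expectation, given $\mathcal F$, of the formula for $Q$ with $\tau_l$ in place of $m_l$.

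First consider the non-edges. For any $z_l$ in the convex hull of $\Phi(\Omega)$,
$$\Big|\prod_{l\in U\setminus J}\big(1-\tfrac dnf(y,z_l)\big)-e^{-df(y,\pi)}\Big|\le C_d\Big(\Big|\frac1n\sum_{l\in U}z_l-\pi(\Phi)\Big|+\frac{1+j}n\Big).$$
Set $\alpha=\mathbb E\big[|n^{-1}\sum_{l\in U}\Phi(\tau_l)-\pi(\Phi)|\bigm|\mathcal F\big]$. The positions are independent and $n-|U|\le2T$, so $\mathbb E\alpha^2\le C/n$.

Next consider the edges. Splitting off one factor at a time gives, for every $y$,
$$\Big|\mathbb E\Big[\prod_{l\in J}f(y,\tau_l)\Bigm|\mathcal F\Big]-\prod_{l\in J}f(y,m_l)\Big|\le B\chi,$$
where
$$\chi=\sum_{p=1}^j\mathbb E\Big[\big|\mathbb E[\Phi(\tau_{l_p})\mid\mathcal F,\tau_{l_1},\dots,\tau_{l_{p-1}}]-\mu_{l_p}\big|\Bigm|\mathcal F\Big].$$
Together these bounds give $\gamma(J)\le C_dB^j\big(\alpha+(1+j)/n+\chi\big)$.

Let $\mathrm{mse}_k=\mathbb E_k\operatorname{avg}|\Phi(\tau_l)-\mu_l|^2$, with $\mathrm{mse}_k=0$ for $k>|U|$. This sequence is nonincreasing and at most one. Now let $l_1,\dots,l_j$ be independent and uniform in $U$. Given its size, the set $S\cup\{l_1,\dots,l_{p-1}\}$ is uniform. Orthogonality of conditional expectations therefore gives
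$$\mathbb E_k\chi^2\le j^2(\mathrm{mse}_k-\mathrm{mse}_{k+j}).$$
The sum of the right side over $k$ is at most $j^3$.

Finally, $\mathbb P(N=J\mid\mathcal F)\le(d/n)^j$, and each $J$ corresponds to $j!$ ordered tuples. Hence
$$\sum_k\mathbb E_k\gamma(N)^2\le C_d\sum_{j\ge0}\frac{(dB^2)^j}{j!}(1+j)^3\le C_d .\qquad∎$$

Put $u_*=\operatorname{avg}\varphi_l(m_l)$. Let $\mathcal D\in\mathcal F$ be the event that
$$u_*\le b^2\qquad\text{and}\qquad\operatorname{avg}\big(f(x,m_l)-f(y,m_l)\big)^2\ge\tfrac12\rho(x,y)^2\quad\text{for all }x,y .$$

**Lemma C.5.** $\mathbb P_k(\mathcal D^c)\le C_d(n^{-1}+k^{-2})$.

*Proof.* We have $u_*=\mathbb E[Y\mid\mathcal F]$, where $Y=\operatorname{avg}\int\rho(\tau_l,y)\,\zeta_{a(l)}(dy)$. Apply Lemma C.3 to the numbers $\operatorname{avg}_{l\in I_s}\rho(\tau_l,\tau_j)$, $j\in I_s$. It shows that the difference between $Y$ and the left side of (A.3) has fourth moment at most $C_d/k^2$. By Lemma A.1 and Jensen's inequality,
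$$\mathbb E_k(u_*-b^2/2)_+^4\le C_d(n^{-1}+k^{-2}).$$
This bounds the probability that the first condition fails.

For the second condition, write
$$\operatorname{avg}\mu_l\otimes\mu_l=\mathbb E[\operatorname{avg}\Phi(\tau_l)\otimes\Phi(\tau_l)\mid\mathcal F]-\operatorname{avg}\operatorname{Cov}(\Phi(\tau_l)\mid\mathcal F).$$
By (A.2), the first term is within $1/(4B^4)$ of $\Sigma$ except with probability $C/n$. The average covariance has trace at most
$$\operatorname{avg}\mathbb E\big[|\Phi(\tau_l)-\zeta_{a(l)}(\Phi)|^2\bigm|\mathcal F\big]\le2Bu_*.$$
This is at most $1/(4B^4)$ when $u_*\le b^2$ and $d$ is large. Now apply (A.1). ∎

Given $\mathcal F$, let $\mathbb E_Q$ refer to the auxiliary experiment $x\sim\pi$, $N\sim Q(\cdot\mid x)$. Its posterior is $\nu(y)\propto\pi(y)Q(N\mid y)$. Define $\kappa=\kappa(x,N)$ by (C.1), and note that $1\le\kappa\le d$.

**Lemma C.6.** On $\mathcal D$, we have $\mathbb E_Qe^\kappa\le Cd^B$.

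*Proof.* Take the cells of (R2) with $r=1/d$, and let $\pi_x$ be the prior mass of the cell containing $x$. Within a cell, $\log Q(J\mid\cdot)$ varies by at most $2B+B^2|J|/d$. So $Q(J):=\int Q(J\mid x')\,\pi(dx')$ satisfies
$$Q(J)\ge\pi_x\,e^{-2B-B^2|J|/d}\,Q(J\mid x)\qquad\text{for every }x .$$
Take the geometric mean of this bound at $x$ and at $y$. With $p_l=\frac dnf(x,m_l)$ and $p'_l=\frac dnf(y,m_l)$, we get
$$\sum_J\frac{Q(J\mid x)Q(J\mid y)}{Q(J)}\le\frac C{\sqrt{\pi_x\pi_y}}\prod_{l\in U}\Big(e^{B^2/d}\sqrt{p_lp_l'}+\sqrt{(1-p_l)(1-p_l')}\Big).$$
Each factor is at most $1-\frac12(\sqrt{p_l}-\sqrt{p'_l})^2+C/n$. On $\mathcal D$,
$$\sum_l\big(\sqrt{p_l}-\sqrt{p_l'}\big)^2\ge\frac d{4n}\sum_l\big(f(x,m_l)-f(y,m_l)\big)^2\ge\frac{d\rho(x,y)^2}{16}.$$
The product is therefore at most $Ce^{-d\rho(x,y)^2/32}$. It follows that
$$\mathbb E_Qe^\kappa\le C\Big(\int\pi_x^{-1/2}\,\pi(dx)\Big)^2 .$$
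By Cauchy–Schwarz, the square is at most the number of cells, which is at most $(Bd)^B$. ∎

### C.3. Proof of Proposition 5.4

In Steps 1–4 we condition on $\mathcal F$ and on all the lists, and write $\mathbb E'$ for the remaining expectation over $N$. The constants in these steps do not depend on $\eta$ or $M$.

Abbreviate $\hat m_l=m^{t-1}_{U,l}$ and $e_l=e^{t-1}_{U,l}$. Define
$$\delta_l=\hat m_l(\Phi)-\mu_l,\qquad\bar\delta_s=\operatorname*{avg}_{l\in I_s}\delta_l,\qquad\delta_l^\circ=\delta_l-\bar\delta_{a(l)},\qquad g_l=e_l+|\delta^\circ_l| .$$
Put $\mathcal E_r=\operatorname{avg}\Psi((e^r_{U,l})^2)$ and $\mathcal E=\mathcal E_{t-1}$. By (R3), $|\delta_l|\le Be_l$. Jensen's inequality then gives
$$\Psi(\operatorname{avg}g_l^2)\le\operatorname{avg}\Psi(g_l^2)\le C\mathcal E.\tag{C.2}$$

Map the values of $F_l$ into $H^K\oplus\mathbb R$ by integrating $\Phi$ against each measure. Let $\beta_*$ be the norm of the error with which (3.1) estimates $\operatorname{avg}F_l(\hat m_l)$. Put
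$$\beta=\beta_*+\mathbb E[\Delta_{U,S}\mid\mathcal F],\qquad u=\operatorname{avg}\varphi_l(\hat m_l).$$
The blocks and the measures $\zeta_s$ are $\mathcal F$-measurable, so $|\zeta_s(\Phi)-\operatorname{avg}_{l\in I_s}\mu_l|\le\mathbb E[\Delta_{U,S}\mid\mathcal F]$. Consequently
$$|(\bar m_s-\zeta_s)(\Phi)-\bar\delta_s|\le\beta,\qquad|\hat u-u|\le\beta .\tag{C.3}$$

Under either update rule we can write $m^t_{V,i}(y)\propto\pi(y)R(N\mid y)e^{h(y)}$. We claim that on $\mathcal D\cap\{\beta\le b\}$,
$$\mathbb E_Q\Psi\big(\mathcal W(\nu_h,\nu)^2\big)\le Cb(\log d)^4\,\mathcal E+C_d\Psi(\beta^2).\tag{C.4}$$

**Step 1: proof of (C.4) for the corrected update.** Put $u_l=\varphi_l(m_l)+\varphi_l(\hat m_l)\le2$. Both $\mu_l$ and $\mu_l+\delta_l$ lie within $Bu_l$ of $\zeta_{a(l)}(\Phi)$. For $z\in H$, the function $f(\cdot,z)$ has supremum norm and Lipschitz constant at most $C|z|$. Since $f\ge1/B$, the function
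$$\log\frac{f(y,\hat m_l)}{f(y,m_l)}=\int_0^1\frac{f(y,\delta_l)}{f(y,\mu_l+\alpha\delta_l)}\,d\alpha$$
differs from $f(y,\delta_l)/f(y,\zeta_{a(l)})$ by a function with Lipschitz constant at most $Ce_lu_l$. Subtract the correction in (3.2) and use (C.3). This gives
$$\operatorname{Lip}(h)\le C(L+|N|\beta),\qquad L=\sum_{s\le K}\Big|\sum_{l\in N\cap I_s}\delta^\circ_l\Big|+\sum_{l\in N}e_lu_l .\tag{C.5}$$
Since $L\le2\sum_{l\in N}g_l$, we also have the crude bound
$$\Psi(L^2)\le C|N|^3\sum_{l\in N}\Psi(g_l^2).\tag{C.6}$$
Both (C.5) and (C.6) hold whenever (3.2) is used.

Now work on $\mathcal D\cap\{\beta\le b\}$. Since $\hat u\le3b$, we have $u\le4b$ and hence $\operatorname{avg}u_l^2\le10b$. Condition on $x$ in the auxiliary experiment. The vectors $\delta_l^\circ$ sum to zero in each block, so the mean of the $s$th inner sum in $L$ is
$$\frac dn\sum_{l\in I_s}\big(f(x,m_l)-f(x,\zeta_s)\big)\delta_l^\circ .$$
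The norms of these means, together with the mean of the last sum in $L$, add up to at most
$$Cd\operatorname{avg}(u_lg_l)\le Cd\,(b\operatorname{avg}g_l^2)^{1/2}.$$

For the fluctuations, define $Y_l\in H^K\oplus\mathbb R$ to be zero if $l\notin N$. If $l\in N$, let it have $\sqrt K\delta_l^\circ/d$ in position $a(l)$, $e_lu_l/d$ in the last position, and zero elsewhere. By Cauchy–Schwarz,
$$L/d\le C(b\operatorname{avg}g_l^2)^{1/2}+2\Big|\sum_l(Y_l-\mathbb E_Q[Y_l\mid x])\Big| .$$
Given $x$, the $Y_l$ are independent. Each is nonzero with probability at most $d/n$, and $|Y_l|^2\le4Kg_l^2/d^2$. Lemma C.1, (C.2) and (2.1) give
$$\mathbb E_Q\Psi(L^2/d^2)\le C(b+K/d)\,\mathcal E\le Cb\,\mathcal E .$$

By Lemma C.2, $\mathcal W(\nu_h,\nu)\le C\kappa L/d+C|N|\beta$. The second term contributes $C_d\Psi(\beta^2)$ to (C.4). Put $\kappa_0=(B+10)\log d$. On $\{\kappa\le\kappa_0\}$, the first term contributes at most $C\kappa_0^4b\,\mathcal E$.

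It remains to treat $\{\kappa>\kappa_0\}$. Adding one vertex to $N$ changes the density of $\nu$ by a factor of at most $2B$, so it changes $\kappa$ by at most $C$. Lemma C.6 and Cauchy–Schwarz therefore give, for each $l$,
$$\mathbb E_Q\big[|N|^3\mathbf 1_{\{l\in N,\ \kappa>\kappa_0\}}\big]\le\frac dn\,\mathbb E_Q\big[(|N|+1)^3\mathbf 1_{\{\kappa>\kappa_0-C\}}\big]\le\frac dn\cdot Cd^3\cdot d^{-5}=\frac C{nd}.$$
By (C.6) and $\kappa\le d$, this event contributes at most $C\mathcal E/d$. This proves (C.4) for the corrected update.

**Step 2: proof of (C.4) for the reset.** Here $\hat u>3b$, so $u>2b$. Each $\varphi_l$ is 1-Lipschitz for $\mathcal W$, so $\operatorname{avg}e_l\ge u-u_*\ge b$. Since $\lambda\le b^2$, it follows that
$$\mathcal E\ge\Psi(b^2)\ge b^2/2 .\tag{C.7}$$
For the rule (3.3) we have $\operatorname{Lip}(h)\le C\sum_{l\in N}\varphi_l(m_l)$. Given $x$, this sum has mean at most $db^2$ and centred fourth moment at most $Cd^2$. Thus $\mathbb E_Q(\operatorname{Lip}(h)/d)^4\le Cb^8$, by (2.1). Lemma C.6 gives $\mathbb E_Q\kappa^4\le C(\log d)^4$. By Lemma C.2, Cauchy–Schwarz and (C.7),
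$$\mathbb E_Q\mathcal W(\nu_h,\nu)^2\le Cb^4(\log d)^2\le Cb^2(\log d)^2\,\mathcal E .$$
This completes the proof of (C.4).

**Step 3: return to the true law.** The logarithms of $m^t_{V,i}/\nu_h$ and $m_{V,i}/\nu$ have oscillation at most $2\gamma(N)$. The oscillation of a log density ratio bounds the total variation distance, and hence also $\mathcal W$. Therefore
$$e^t_{V,i}\le4\gamma(N)+\mathcal W(\nu_h,\nu).$$
If $\gamma(J)\le1$, then $\mathbb P(N=J\mid\mathcal F)\le3Q(J)$, so (C.4) applies up to a constant. On the events $\{\gamma(N)>1\}$, $\mathcal D^c$ and $\{\beta>b\}$ we use $e^t_{V,i}\le1$. Note that $\mathbf 1_{\{\beta>b\}}\le2b^{-2}\Psi(\beta^2)$. With
$$\varepsilon'=\mathbb E[\gamma(N)^2\mid\mathcal F]+\mathbf 1_{\mathcal D^c},$$
we obtain
$$\mathbb E'\Psi\big((e^t_{V,i})^2\big)\le Cb(\log d)^4\,\mathcal E+C_d\big(\Psi(\beta^2)+\varepsilon'\big).\tag{C.8}$$

**Step 4: the oscillation.** Since $\rho\le1$, we have $\omega^t_{V,i}\le2\gamma(N)+\operatorname{Lip}(h)$. Given $\tau$ and $G[U]$, the edges at $i$ are independent with probabilities at most $d/n$. Hence $\mathbb E'[|N|^3\mathbf 1_{\{l\in N\}}]\le C_d/n$.

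For the corrected update, use (C.5) and (C.6). For the reset, use $\operatorname{Lip}(h)\le C|N|$, and note that by (C.7) the indicator of a reset is at most $\mathbf 1_{\mathcal D^c}+2b^{-2}(\Psi(\beta^2)+\mathcal E)$. In both cases,
$$\mathbb E'\Psi\big((\omega^t_{V,i})^2\big)\le C_d\big(\mathcal E+\Psi(\beta^2)+\varepsilon'\big).\tag{C.9}$$

**Step 5: the multilevel error.** The lists $\mathcal L(U,t,r)$ are independent of all messages on $U$. Each $F_l$ is $C_d$-Lipschitz for $\mathcal W$. So a sampled term at level $r$ in (3.1), including its averaging weight, has norm at most $C_dM^{r-t}(e^r_{U,l}+e^{r-1}_{U,l})$. There are $M^{t-r}$ such terms. By Lemma C.1 and convexity, the expectation of $\Psi(\beta_*^2)$ over these lists is at most
$$C_d\sum_{r=1}^{t-1}M^{r-t}(\mathcal E_r+\mathcal E_{r-1})\le C_d\sum_{r=0}^{t-1}M^{(r-t)/2}\mathcal E_r ,$$
with $C_d$ independent of $M$. Jensen's inequality also gives
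$$\Psi(\beta^2)\le C\Psi(\beta_*^2)+C\,\mathbb E[\Psi(\Delta_{U,S}^2)\mid\mathcal F].$$

**Step 6: choice of constants.** We have $\Psi(X)\le2\Psi(e^2)+2\eta\Psi(\omega^2)$. Since $b(\log d)^4\to0$, we can choose $d_0$ so that the first term of (C.8) contributes at most $\mathcal E/64$. Next choose $\eta$ so that the first term of (C.9) contributes at most $\mathcal E/64$. Then choose $M$ so that $\beta_*$ contributes at most $\frac12\sum_{r<t}16^{r-t}\mathcal E_r$.

Averaging over the lists proves the stated inequality with $\varepsilon_{U,S}=C_d\varepsilon'$. Lemmas C.4 and C.5 give the bound on the sum over $k$. ∎

### C.4. Proof of Proposition 5.5

For one seed, evaluate the messages of Algorithm 2 with the true positions pinned, and put
$$\Gamma=\sum_{k=1}^{k_*}\big(\omega^T_{V,i_{k+1}}\big)^2 .$$
The bound $\mathbb E\Gamma\le C_dT$ would only give a running time whose exponent grows as the error shrinks. We prove a stronger statement, using the random choice of $v$.

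**Lemma C.7.** There is $C_*=C_*(B,d)$ such that every event $\mathcal A$ determined by $(G,\tau)$ satisfies
$$\mathbb E[\mathbf 1_{\mathcal A}\Gamma]\le C_*\big(\mathbb P(\mathcal A)\,T+T^{3/4}\big).$$

*Proof.* Put $w_{V,S}=\mathbb P(\mathcal A\mid G[V],\tau_S)$. For given sizes $k\le v$, choose $S\subset V$ uniformly with these sizes, and let $c(v,k)=\mathbb Ew_{V,S}^2$. This quantity lies in $[0,1]$ and is nondecreasing in each argument.

Fix $k\le k_*$, and let $\Psi=\Psi_{\lambda_k}$ with $\lambda_k=\min(b^2,T^{1/4}/k)$. Choose $i$ uniformly in $V\setminus S$, and put $U=V\setminus\{i\}$. Then $(S,U)$ is again a uniform nested pair. Define
$$x(v,t)=\mathbb E[w_{V,S}X^t_{V,i}]+\mathbb E\Psi(X^t_{V,i}).$$
Since $X\le\lambda_k+\Psi(X)$, we have
$$w_{V,S}X\le w_{U,S}X+\lambda_k|w_{V,S}-w_{U,S}|+\Psi(X).$$
Apply Proposition 5.4 twice. The first time take $\lambda=0$ and multiply by the $\mathcal F$-measurable weight $w_{U,S}$. The second time take $\lambda=\lambda_k$. Errors vanish on $S$, so their average over $U$ is at most their average over $U\setminus S$. We obtain
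$$x(v,t)\le\sum_{r<t}8^{r-t}x(v-1,r)+y(v,k),$$
where
$$y(v,k)=C_d\,\mathbb E[w_{U,S}\Delta_{U,S}^2]+C_d\,\mathbb E\Psi(\Delta_{U,S}^2)+3\,\mathbb E\varepsilon_{U,S}+\lambda_k\sqrt{c(v,k)-c(v-1,k)} .$$
Since $x(v,0)\le2$, induction on $t$ gives
$$x(v,t)\le2\cdot4^{-t}+\sum_{j<t}2^{-j}y(v-j,k).\tag{C.10}$$
We use this with $t=T$ and $v>n-T$. All sets that occur then have more than $n-2T>k$ elements.

Now sum the four terms of $y(v-j,k)$ over $k$, and average over the $T$ possible values of $v$.

*First term.* Let $\bar w$ be the average of $w_{U,S}$ over $S$, with $(G,\tau,U)$ fixed. Then $\mathbb E\bar w=\mathbb P(\mathcal A)$. Let $S'$ be an independent copy of $S$ in $U$. Comparing both $w_{U,S}$ and $w_{U,S'}$ with $w_{U,S\cup S'}$ gives
$$\|w_{U,S}-\bar w\|_2\le\|w_{U,S}-w_{U,S'}\|_2\le2\sqrt{\alpha_k},$$
where $\alpha_k=c(|U|,\min(2k,|U|))-c(|U|,k)$. By Lemma C.3 and Cauchy–Schwarz,
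$$\mathbb E[w_{U,S}\Delta_{U,S}^2]\le\frac{C_d}k\big(\mathbb P(\mathcal A)+\sqrt{\alpha_k}\big).$$
Each increment $c(|U|,p)-c(|U|,p-1)$ enters $\sum_k\alpha_k/k$ with weight at most $\sum_{p/2\le k<p}1/k\le1$. So $\sum_k\alpha_k/k\le1$, and $\sum_k\sqrt{\alpha_k}/k\le C\sqrt T$. The first term totals at most $C_d(\mathbb P(\mathcal A)T+\sqrt T)$.

*Second term.* By Lemma C.3, it totals at most $\sum_kC_d/(k^2\lambda_k)\le C_dT^{3/4}$.

*Third term.* By Proposition 5.4, it totals at most $C_d$.

*Fourth term.* The increments of $c(\cdot,k)$ sum to at most one. The average of their square roots over $T$ consecutive sizes is therefore at most $T^{-1/2}$. Since $\sum_k\lambda_k\le CT^{5/4}$, this term totals at most $CT^{3/4}$.

Finally, given the seed, $\omega^T_{V,i}$ is determined by $G[V]$ and $\tau_S$. So for each $v$ and $k$,
$$\mathbb E[\mathbf 1_{\mathcal A}(\omega^T_{V,i})^2]=\mathbb E[w_{V,S}(\omega^T_{V,i})^2]\le x(v,T)/\eta .$$
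The lemma follows from (C.10) and $4^{-T}\le1/n$. ∎

Apply the lemma to $\mathcal A=\{\mathbb E[\Gamma\mid G,\tau]>2C_*T\}$. The left side is then at least $2C_*T\,\mathbb P(\mathcal A)$, so
$$\mathbb P(\mathcal A)\le T^{-1/4}.\tag{C.11}$$

We now compare densities. Put $O=\{i_1,\dots,i_{k_*+1}\}$. By the chain rule,
$$\frac{\pi_G(\tau)}{q_\xi(\tau)}=\frac{\pi_G(\tau)}{\mathbb P(\tau_O\mid G[V])\prod_{l\notin O}\pi(\tau_l)}\cdot\frac{\mathbb P(\tau_{i_1}\mid G[V])}{\pi(\tau_{i_1})}\cdot\prod_{k=1}^{k_*}\frac{m_{V,i_{k+1}}}{m^T_{V,i_{k+1}}}(\tau_{i_{k+1}}).\tag{C.12}$$

Let $E_0$ be the number of edges that meet $O^c\cup\{i_1\}$, a set of $3T$ vertices. The log-likelihood terms for pairs meeting this set have total oscillation at most $C_d(T+E_0)$. Dropping the pairs that meet $O^c$ turns both the numerator and the denominator of the first factor into $\mathbb P(\tau_O\mid G[O])\prod_{l\notin O}\pi(\tau_l)$. Dropping the pairs that meet $i_1$ turns the second factor into one. So the product of these two factors is at most $e^{C_d(T+E_0)}$. The variable $E_0$ is dominated by a binomial of mean $3dT$, so $E_0\le6dT$ except with probability $1/T$.

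For the last factor, let $m,m'$ be probability measures with $\operatorname{osc}\log(m/m')=\omega$. The mean of $\log(m/m')$ under $m'$ is nonpositive. Hoeffding's lemma therefore gives
$$\int\frac m{m'}\,dm=\int e^{2\log(m/m')}\,dm'\le e^{\omega^2/2}.$$
Condition on the seed and on $G[V]$, and reveal the positions in order. The last factor of (C.12), multiplied by $e^{-\Gamma/2}$, then has expectation at most one. Markov's inequality gives
$$\mathbb P\big[\pi_G(\tau)>n^{C_d}e^{\Gamma/2}q_\xi(\tau)\big]\le2/T .\tag{C.13}$$

Discard $\mathcal A$. Also discard the pairs $(G,\tau)$ for which the event in (C.13) has conditional probability above $1/4$. By (C.11), the discarded probability is at most $T^{-1/4}+8/T$.

For each remaining pair, $\Gamma\le4C_*T$ with conditional probability at least $1/2$. So a random seed satisfies $\pi_G(\tau)\le n^{C_d}q_\xi(\tau)$ with probability at least $1/4$. At least one of $n$ independent seeds does so, except with probability $(3/4)^n$. Since $q\ge q_{\xi_j}/n$ for every $j$, the proposition follows. ∎

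### C.5. Proof of Theorem 5.6

**Discretization.** Let $\mathcal X$ be the $n_0$ points drawn in Algorithm 3, and let $\pi'$ be their empirical distribution. Let $\mathbb P'$ be the law under which $\mathcal X$ is drawn first and $(\theta,\tau,G)$ then follows the model with prior $\pi'$. We need three facts.

(a) For each $\theta$, the pair $(f_\theta,\pi')$ is $2B$-regular except with probability $C/n_0$. This follows from (A.1) and (A.2).

(b) The laws of $(\theta,\tau,G)$ under $\mathbb P'$ and $\mathbb P$ are within $n^2/n_0$ in total variation. Indeed, conditioning $\mathbb P'$ on the event that no index of $\mathcal X$ is chosen twice gives exactly $\mathbb P$.

(c) We have $\mathbb E\|\mathbb P'(G\in\cdot\mid\mathcal X)-\mathbb P(G\in\cdot)\|_{TV}\le C_d/n$. To see this, fix $\theta$ and take the cells of (R2) with $r=n^{-2}$. The cell probabilities under $\pi'$ and $\pi$ have expected total variation distance at most $((Bn^2)^B/n_0)^{1/2}\le n^{-2}$. We can thus couple the two models so that all $n$ positions fall in matching cells, except with probability $1/n$. Each edge probability then differs by at most $2Bd/n^3$, and (c) follows.

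**The unknown parameter.** Work under $\mathbb P'$. Given $\mathcal X$, $G$ and the seeds, the density of the posterior with respect to the proposal $\pi_\Theta(d\theta)q_\theta(\tau)$ is
$$W(\theta,\tau)=\frac{\mathbb P'(G\mid\theta,\mathcal X)}{\mathbb P'(G\mid\mathcal X)}\cdot\frac{\mathbb P'(\tau\mid G,\theta,\mathcal X)}{q_\theta(\tau)} .$$
Cut $\Theta$ into at most $n^C$ cells of diameter $n^{-2}$. Moving $\theta$ within a cell changes the log-likelihood of any $(\tau,G)$ by at most $C$. So the first ratio is at most $C$ divided by the prior mass of the cell containing $\theta$. It is therefore at most $n^C$, except with probability $1/n$.

The second ratio is controlled by (a) and Proposition 5.5. Hence there is an integer $A=n^{C_d}$ such that the posterior probability $\epsilon$ of $\{W>A\}$ has expectation at most $C_dT^{-1/4}$. Set $n_1=n^2A$.

**Resampling.** Let $W_1,\dots,W_{n_1}$ be the values of $W$ at the proposals. They are independent with mean one. At a point where $W\le A$, the density of the output with respect to the posterior is
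$$\mathbb E\,\frac{n_1}{W+W_2+\dots+W_{n_1}}\ge\frac{n_1}{A+n_1-1}\ge1-\frac A{n_1},$$
by Jensen's inequality. So the total variation error is at most $\epsilon+A/n_1$. Truncating the weights at $A$ also gives
$$\mathbb E\Big|\frac{\hat Z}{\mathbb P'(G\mid\mathcal X)}-1\Big|=\mathbb E\big|\operatorname*{avg}_jW_j-1\big|\le2\epsilon+\sqrt{A/n_1}.\tag{C.14}$$

**Return to the original model.** In the actual run, $G$ and $\mathcal X$ are independent. By (c), the joint law of the graph and the output is within $C_d/n$ of its law under $\mathbb P'$. By the resampling bound, that law is within $C_dT^{-1/4}$ of the law of $(G,\theta,\tau)$ under $\mathbb P'$. By (b), this is in turn within $1/n$ of the law of $(G,\theta,\tau)$ under $\mathbb P$.

The first and last of these laws have the same marginal on $G$. Their distance is therefore $\mathbb E\|\hat\pi_G-\pi_G\|_{TV}$, which proves the first bound of the theorem.

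For the second bound, (c) says that in the actual run
$$\mathbb E\Big|\frac{\mathbb P'(G\mid\mathcal X)}{\mathbb P(G)}-1\Big|\le \frac{C_d}n.$$
It also transfers (C.14), truncated at one, to the actual run at a cost of $C_d/n$. Multiplying the two ratios completes the proof. ∎
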